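# How Hard Is It to Learn with Bounded Memory?

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin's tell-tale condition says which countable families of languages can be identified from text by a learner that remembers everything. We determine the exact complexity of the same question for a learner that remembers only its last conjecture and $k$ examples. For every $k\ge1$ the question is $\Sigma^1_2$-complete, so no characterization can be logically simpler than the definition. More strongly, for every $\Pi^1_1$ set $Q$ of reals there is an indexed family of recursive languages which an oracle machine can identify with $k$ stored examples just in case its oracle computes a member of $Q$. With $k+1$ stored examples this family needs no oracle. For $k=0$, which is memory limited or iterative identification, we give a necessary and sufficient condition in the form of a game that iterates Angluin's condition. We show that it is complete for the class $\Game\Sigma^0_2$, which is contained in $\Delta^1_2$.

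# 1 Introduction

Consider a child who hears the sentences of a language one at a time and revises a grammar as they arrive. In Gold's model [6], the child *identifies* the language if, whatever the order of the sentences, the revisions stop at a correct grammar. The basic problem of the theory is to say which families of languages a single learner can identify.

For a learner with perfect recall the answer is known. A countable family $\mathcal L$ is identifiable, by a learner which need not be computable, iff every $L\in\mathcal L$ has a finite subset $F$, called a *tell-tale*, such that no $L'\in\mathcal L$ satisfies $F\subseteq L'\subsetneq L$ [1, 14]. This condition is arithmetical in $\mathcal L$. When $\mathcal L$ is uniformly recursive and satisfies the condition, an oracle for the halting problem suffices to enumerate tell-tales, and hence to learn.

Children do not have perfect recall. A *memory limited*, or *iterative*, learner forms each conjecture from its previous conjecture and the current sentence [17, 16, 14]. A *memory bounded* learner may also keep $k$ sentences of its choice [14, 12]. Fulk, Jain and Osherson [5], answering a question from [14], proved that keeping one sentence increases learning power, and stated that each further sentence does so too. This hierarchy and related ones are developed in [9, 12, 4], sufficient conditions for learnability appear in [12], and related models have recently been studied in [10]. These works do not supply an analogue of Angluin's condition.

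In this paper we determine what such an analogue must look like.

| Memory | The identifiable families form a set that is | Oracle sufficient for all identifiable indexed families |
|---|---|---|
| unlimited | arithmetical [1, 14] | the halting problem |
| last conjecture | $\Game\Sigma^0_2$-complete | some $\Delta^1_2$ oracle |
| last conjecture and $k\ge1$ examples | $\Sigma^1_2$-complete | no $\Delta^1_2$ oracle |

Our main result, in Section 4, describes all the sets of oracles with which an indexed family can be identified using $k\geq 1$ stored examples. They are exactly the upward closures, under Turing reducibility, of the $\Pi^1_1$ sets. Section 5 gives the characterization for $k=0$ and shows that its complexity is optimal. Both sections use a construction, presented in Section 3, that links two topics treated separately in [5]: data missing from a text, and data that the learner has forgotten.

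The closest earlier work on the complexity of learnability is that of Beros [2]. He showed that identifiability of a uniformly r.e. family by a computable learner with unlimited memory is $\Sigma^0_4$-complete. Todorčević and Vidnyánszky [15] used $\Sigma^1_2$-completeness to rule out simple characterizations in a different subject, Borel graph coloring.

# 2 Preliminaries

## 2.1 Notation

$N$ is the set of natural numbers, and a *language* is a subset of $N$. Finite objects are identified with their codes. A *family* is a sequence $\mathcal L=(L_i)_{i\in N}$ of languages, regarded as a point of $2^{N\times N}$. It is an *indexed family* if this point is recursive.

A *text* is an infinite sequence of members of $N\cup\{\#\}$. The *content* of a finite or infinite sequence is the set of numbers occurring in it. A text is *for* $L$ if its content is $L$. It is *incomplete for* $L$ if its content is a cofinite subset of $L$, possibly $L$ itself. It is *noisy for* $L$ if its content is $L$ together with a finite set. A finite sequence is *over* $A$ if its content is contained in $A$. Juxtaposition denotes concatenation, and $T[n]$ is the initial segment of $T$ of length $n$.

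For descriptive set theory we follow [13, 8]. Pointclasses are lightface, and completeness refers to reductions computed by total recursive functionals. A set is in $\Game\Sigma^0_2$ if, for some $\Sigma^0_2$ relation $S$, it consists of those $p$ for which the first player wins the game on $N$ with payoff $\{z\mid S(p,z)\}$. This class contains $\Sigma^1_1\cup\Pi^1_1$. The games involved are determined, by Wolfe's theorem [18], so the class is contained in $\Delta^1_2$.

## 2.2 Learning Paradigms

**Definition 1** (after [12]) Let $k\in N$.

(a) A *configuration* is a pair $(q,D)$ consisting of a *state* $q\in N$ and a *memory* $D\subseteq N$ with at most $k$ elements.

(b) A *$k$-memory learner* $\mathbf M$ consists of an initial configuration $c_0=(q_0,\emptyset)$, a language for each state, called its *conjecture*, and a transition function. This function maps a configuration $(q,D)$ and a datum $x\in N\cup\{\#\}$ to a configuration $(q',D')$ with $D'\subseteq D\cup\{x\}$. We write $c\cdot\sigma$ for the configuration reached from $c$ on reading $\sigma$.

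(c) $\mathbf M$ *converges to $L$ on $T$ from $c$* if the state of $c\cdot T[n]$ is eventually constant, with conjecture $L$. It *identifies* $\mathcal L$ if, for each $L\in\mathcal L$, it converges to $L$ from $c_0$ on every text for $L$.

(d) $\mathbf M$ is *$Z$-recursive* if its transition function is recursive in $Z$ and the conjecture of each state $q$ is the $q$-th r.e. set.

Thus a state is a grammar. By padding, the states of a $Z$-recursive learner may be any finite objects from which $Z$ computes a grammar for the conjecture. The state must converge, but the memory need not.

In [14, 5] the memory is a sequence, selected by a function of the whole input. We use the now standard formulation of [12], in which it is a set updated from the current configuration and datum. The $0$-memory learners are the memory limited ones.

**Definition 2** $\mathbf{MB}^k$ is the set of families identified by some $k$-memory learner, recursive or not. We put $\mathbf{ML}=\mathbf{MB}^0$.

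We use the locking sequence lemma of L. Blum and M. Blum in the following form.

**Lemma 3** [3] *Suppose that $\mathbf M$ converges to $L$ from $c$ on every text for $A$. Then there is a $\tau$ over $A$ such that the configurations $c\cdot\tau\tau'$, for $\tau'$ over $A$, all have the same state. Its conjecture is $L$.*

Indeed, if there were no such $\tau$, one could alternately force a change of state and append the next member of $A$. We call $\tau$ a *locking sequence*.

# 3 Missing Data Versus Forgotten Data

A learner that stays in one state for a while may forget what it reads during that time. Each such period costs it finitely many data. We construct languages which can be learned after one finite loss, but for which infinitely many finite losses may be fatal.

Let $G=N\times\{0,1,2,3\}$. We call $(r,b)\in G$ a *cell* in *row* $r$. A *full row* is a set $\{(r,0),(r,1),(r,2)\}$.

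Fix pairwise disjoint infinite sets $C_s$ of positive even numbers, one for each finite sequence $s$ of numbers, such that every member of $C_s$ exceeds every entry of $s$. Choose them so that from $r$ one can decide whether $r$ lies in some $C_s$, and if so compute $s$.

**Definition 4**

(a) A *node* is a sequence $s=(m_0,t_1,m_1,\dots,t_n,m_n)$, $n\ge0$, such that $t_{i+1}\in C_{s_i}$ for all $i<n$. Here $s_i=(m_0,\dots,t_i,m_i)$. We put $t_0=0$, so that $t_0<t_1<\dots<t_n$.

(b) A *branch* is an infinite sequence $(m_0,t_1,m_1,\dots)$ whose initial segments $s_n$ are all nodes.

(c) A *sign* is a map $\pi$ from nodes to $\{0,1\}$. A branch *alternates* if $\pi(s_n)\ne\pi(s_{n+1})$ for infinitely many $n$.

**Definition 5** Fix a sign $\pi$. Let $g_s(r)=2$ if $r\in C_s$, and $g_s(r)=\pi(s)$ otherwise. For a node $s$ as above, $A_s\subseteq G$ consists of

(a) the cells $(r,b)$ with $b\le2$ and $b\ne g_{s_i}(r)$, where $i\le n$ is greatest with $t_i\le r$;

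(b) the cells $(r,3)$ with $r\in C_s$;

(c) the cells $(r,3)$ with $r<t_n$ and $r\notin\{t_1,\dots,t_n\}$.

The following properties come directly from the definition and the disjointness of the sets $C_s$.

(A1) If $s'$ extends $s$ by $(t,m)$, then every cell of $A_s$ in a row below $t$ belongs to $A_{s'}$.

(A2) If $r\in C_s$ and $(r,0),(r,1)\in A_{s'}$, then $s$ is an initial segment of $s'$. If moreover $s\ne s'$, then the entry following $s$ in $s'$ exceeds $r$.

(A3) No $A_s$ contains a full row. If $s\ne s'$, then $A_s-A_{s'}$ is infinite.

(A4) Along a branch, $(t_{n+1},3)\in A_{s_j}$ iff $j=n$.

**Lemma 6** *Let $\rho$ map nodes to $N\cup\{\infty\}$. There is a $0$-memory learner $\mathbf M_\rho$, uniformly recursive in $\pi$ and $\rho$, with the following properties.*

*(a) If $\rho(s)<\infty$, then $\mathbf M_\rho$ converges to $A_s$ on every incomplete text for $A_s$.*

*(b) If $\mathbf M_\rho$ fails to converge to $G$ on some incomplete text for $G$, then there is an alternating branch with $t_{n+1}>\rho(s_n)$ for almost all $n$.*

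**Proof**: A state is a finite set $S\subseteq G$, initially empty. Say that $S$ *confirms* $s$ if $S\subseteq A_s$ and $(r,0),(r,1)\in S$ for some $r\in C_s$ with $r\ge\rho(s)$. By (A2), $S$ confirms at most one node. The learner acts as follows.

- If $S$ contains a full row, it conjectures $G$ and ignores all data.
- If $S$ confirms $s$, it conjectures $A_s$, ignores members of $A_s$, and adds any other cell it reads to $S$.
- Otherwise it conjectures $\emptyset$ and adds every cell it reads to $S$.

A node that ceases to be confirmed is never confirmed again. By (A2), all nodes confirmed later properly extend it.

Let $T$ be an incomplete text for $L$, where $L=G$, or $L=A_s$ with $\rho(s)<\infty$. By (A3), no node $s'$ stays confirmed forever unless $L=A_{s'}$. Nor can the third clause apply from some time on, since $S$ would then exhaust a cofinite subset of $L$, and would come to contain a full row or to confirm $s$.

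If $L=A_s$, no full row appears and only initial segments of $s$ are confirmed. This proves (a).

Suppose that $L=G$ and the learner fails. It then confirms infinitely many nodes, and these determine a branch. Every cell ever added to $S$ belongs to $A_{s_j}$ for infinitely many $j$. By (A4), therefore, no cell $(t_{n+1},3)$ is ever added. For almost all $n$ this cell occurs in $T$, and so is ignored. By (A4) again, $s_n$ is confirmed at that moment. Applying (A2) to a node confirmed later gives $t_{n+1}>\rho(s_n)$.

Suppose finally that $\pi(s_j)=b$ for all $j\ge n$. For odd $r\ge t_n$, the cell $(r,b)$ belongs to no $A_{s_j}$ with $j\ge n$. One of these infinitely many cells occurs in $T$ after such an $s_j$ has been confirmed. It is added to $S$, a contradiction. So the branch alternates. ∎ (Lemma 6)

We write $\mathbf M_0$ for $\mathbf M_\rho$ with $\rho$ identically $0$.

For the converse, fix a $k$-memory learner $\mathbf M$, a configuration $c$, and a set $R$ of data disjoint from $G$.

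**Definition 7**

(a) $\mathbf M$ *forgets on $s$* if, for every $\sigma$ over $R\cup A_s$, there is a configuration $d$ such that

- the conjecture of $d$ meets $G$ exactly in $A_s$, and
- for every finite $H\subseteq A_s$, some $\tau$ over $R\cup A_s$ satisfies $H\subseteq\mathrm{content}(\tau)$ and $c\cdot\sigma\tau=d$.

(b) Let $f$ map finite sequences of numbers to numbers. A node or branch *obeys* $f$ if $m_i=f(t_1,\dots,t_i)$ for each of its entries $m_i$.

**Lemma 8** *Suppose that $\mathbf M$ forgets on every node obeying $f$, and that every branch obeying $f$ alternates. Then there are a finite $H\subseteq G$ and a text for $R\cup(G-H)$ on which $\mathbf M$ does not converge from $c$.*

**Proof**: We build a branch obeying $f$, together with sequences $\sigma_n$ over $R\cup A_{s_n}$. Let $\sigma_{-1}$ be empty. Given $s_n$, let $\lambda_n$ list the members of $R$ below $n$ and the cells of $A_{s_n}$ in rows below $t_n$. Apply Definition 7(a) to $\sigma_{n-1}\lambda_n$ to obtain $d_n$, and choose $\tau_n$ over $R\cup A_{s_n}$ so that
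$$\sigma_n=\sigma_{n-1}\lambda_n\tau_n\quad\text{satisfies}\quad c\cdot\sigma_n=d_n .$$
Choose $t_{n+1}\in C_{s_n}$ above every row occurring in $\sigma_n$. This and $f$ determine $s_{n+1}$. By (A1), $\sigma_n$ is over $R\cup A_{s_{n+1}}$, so the construction continues.

Every cell listed in no $\lambda_n$ has one of the forms
$$(t_{n+1},3)\qquad\text{or}\qquad(r,g_{s_n}(r))\ \text{ with } t_n\le r<t_{n+1}.$$
A cell of the first form lies in $A_{s_n}$, and we assign it to $n$.

For the second form, let $j(n)$ be the greatest $j<n$ with $\pi(s_j)\ne\pi(s_n)$. Since the branch alternates, $j(n)$ is defined for almost all $n$ and tends to infinity. The functions $g_{s_{j(n)}}$ and $g_{s_n}$ differ at every argument. Hence the cell lies in $A_{s_{j(n)}}$, and we assign it to $j(n)$.

Only finitely many cells of the two forms remain unassigned, and each $j$ receives a finite set $H_j\subseteq A_{s_j}$. Replace each $\tau_j$ by a sequence $\tau_j'$ over $R\cup A_{s_j}$ that contains $H_j$ and leads to the same configuration $d_j$. The text $\lambda_0\tau_0'\lambda_1\tau_1'\cdots$ has the required content. On it $\mathbf M$ passes through all the $d_j$, whose conjectures are distinct. ∎ (Lemma 8)

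# 4 Memory Bounded Identification

A learner with a bounded store of examples must decide which ones to keep. We show that making these decisions correctly can be exactly as hard as finding a member of any given $\Pi^1_1$ set.

**Theorem 9** *Let $k\ge1$ and let $Q\subseteq2^N$ be $\Pi^1_1$. There is an indexed family $\mathcal L_Q$ such that*

*(a) for each $\alpha\in Q$, some $\alpha$-recursive $k$-memory learner identifies $\mathcal L_Q$;*

*(b) the transition function of every $k$-memory learner that identifies $\mathcal L_Q$ computes a member of $Q$;*

*(c) some recursive $(k+1)$-memory learner identifies $\mathcal L_Q$.*

*If $Q$ is $\Pi^1_1$ in a parameter $p$, then $\mathcal L_Q$ is uniformly recursive in $p$, and (a)–(c) hold relative to $p$.*

**Corollary 10** *For every $k\ge1$, $\mathbf{MB}^k$ is $\Sigma^1_2$-complete. The set of indices of indexed families in $\mathbf{MB}^k$ is a $\Sigma^1_2$-complete set of numbers.*

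**Proof**: The definition says that there is a learner such that, for all texts, an arithmetical condition holds. This is $\Sigma^1_2$. Conversely, every $\Sigma^1_2$ set has the form $\{p\mid Q_p\ne\emptyset\}$, with $Q_p\subseteq 2^N$ uniformly $\Pi^1_1$ in $p$. By Theorem 9, $p\mapsto\mathcal L_{Q_p}$ is a reduction. ∎

**Corollary 11** *Let $k\ge1$.*

*(a) The sets $\{Z\mid\text{some $Z$-recursive $k$-memory learner identifies }\mathcal L\}$, for indexed families $\mathcal L$, are exactly the Turing upward closures of $\Pi^1_1$ sets.*

*(b) For every $\Delta^1_2$ set $Z\subseteq N$ there is an indexed family in $\mathbf{MB}^k$ all of whose $k$-memory learners compute $Z$. Hence no $\Delta^1_2$ oracle suffices for all indexed families in $\mathbf{MB}^k$.*

**Proof**: For (a), the codes of successful learners for $\mathcal L$ whose states are grammars form a $\Pi^1_1$ set. Theorem 9 gives the converse. For (b), the singleton $\{Z\}$ is $\Sigma^1_2$, so it is the projection of a $\Pi^1_1$ set of pairs. Take that set as $Q$. The last assertion follows by applying this to the jump of a proposed oracle. ∎

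The proof of Theorem 9 needs a counting lemma. Let $Y=N\times\{1,\dots,k\}$, and call $N\times\{j\}$ its *column* $j$. For $y\in N^k$, let $Y(y)$ denote both the sequence $(y_1,1),\dots,(y_k,k)$ and its content. Fix $\ell$ with $\ell^k>2^{k+1}k(\ell+1)^{k-1}$.

**Lemma 12** *Let $I$ be a set of $\ell$ numbers and $c$ a configuration of a $k$-memory learner. Suppose that the configurations $c\cdot Y(y)$, for $y\in I^k$, are distinct and have the same state. Then for more than half of these $y$ the memory of $c\cdot Y(y)$ is $Y(y)$.*

**Proof**: A memory that contains $Y(y)$ equals $Y(y)$. Every other resulting memory is the union of a subset of the memory of $c$ and a proper subset of $Y(y)$. As $y$ varies there are at most $2^k k(\ell+1)^{k-1}<\ell^k/2$ such sets, and each results from at most one $y$. ∎

**Proof of Theorem 9.** A *test* is a map $x:\{0,1\}^n\to N$, for some $n$. For $\beta\in2^N$ we write $x(\beta)$ for $x(\beta[n])$. Let $X$ be the set of tests. For $J\subseteq X$ and $a\in N$, put
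$$[J]_a=\{\beta\in2^N\mid x(\beta)\ne a\text{ for all }x\in J\}.$$
An *$a$-refutation* is an infinite sequence of tests in which each term recurs infinitely often, and whose set $J$ of terms makes $[J]_a$ finite and disjoint from $Q$.

Being an $a$-refutation is $\Sigma^1_1$. Indeed, the last requirement says that there are $h\geq 0$ and $\beta_1,\dots,\beta_h\notin Q$ with $[J]_a\subseteq\{\beta_1,\dots,\beta_h\}$, and this inclusion is arithmetical by compactness.

Identify $N$ with $X\times N$. By the normal form for $\Sigma^1_1$ sets there are uniformly recursive trees $\Theta_a$ on $N$ such that the $a$-refutations are exactly the sequences of first coordinates of infinite paths through $\Theta_a$.

For a node $s=(m_0,\dots,t_n,m_n)$, let $x_s\in X$ be the first coordinate of $m_n$. Let $\pi_a(s)$ be the parity of the number of $i\le n$ with $(m_0,\dots,m_i)\in\Theta_a$. A branch alternates for $\pi_a$ iff $(m_0,m_1,\dots)$ is a path through $\Theta_a$. Write $A^a_s$ for the set given by Definition 5 with the sign $\pi_a$.

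We use the following pairwise disjoint sets of data.

- For each $e$, a *block* $V_e=G_e\cup X_e\cup Y_e$, consisting of copies of $G$, $X$ and $Y$. A subscript $e$ denotes the copy of an object in $V_e$. Put $V=\bigcup_eV_e$ and $V_{<e}=\bigcup_{i<e}V_i$.
- A further copy $Y^*$ of $Y$. Let $Y^*_{<n}$ be the set of its members with first coordinate below $n$.
- *Tags* $\mathrm{tag}_2(e,x)$, $\mathrm{tag}_3(e,y)$ and $\mathrm{tag}_4(n)$, for $e,n\in N$, $x\in X\cup\{\#\}$ and $y\in N^k$. Let $U$ be the set of all the tags $\mathrm{tag}_3(e,y)$.

Put $R_{e,y}=V_{<e}\cup Y_e(y)\cup Y^*\cup\{\mathrm{tag}_3(e,y)\}$. The family $\mathcal L_Q$ consists of the following languages, for all values of the parameters.

1. $V$.
2. $V_{<e}\cup G_e\cup\{x\}_e\cup Y_e(y)\cup\{\mathrm{tag}_2(e,x)\}$, where $\{\#\}_e$ means $\emptyset$.
3. $R_{e,y}\cup G_e$, and $R_{e,y}\cup(A^{y_1}_s\cup\{x_s\})_e$ for each node $s$.
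4. $V\cup U\cup Y^*_{<n}\cup Y^*(v)\cup\{\mathrm{tag}_4(n)\}$, where $v\in N^k$ and all $v_j\ge n$.

Intuitively, type 2 obliges a learner that conjectures $V$ to remember $y$, which fills its memory. It can make room for a test $x$ by letting $x$ stand for one value of $y_1$. Type 3 punishes the learner if the tests it drops can be arranged in a refutation, and this forces the chosen values to encode a member of $Q$. Type 4 keeps the memory occupied afterwards. It adapts the device, from Theorem 18 of [5], of making a learner remember a maximum.

**Claim 13** *Parts (a) and (c) hold.*

**Proof**: Let $\alpha\in Q$. The learner works in two phases.

The first phase lasts while all numbers read lie in $V$. The state is fixed, with conjecture $V$. The memory holds only members of $X_e\cup Y_e$, where $e$ is greatest such that a member of this set has been read. The old memory is discarded when $e$ increases.

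For $2\le j\le k$, one slot of memory is reserved for column $j$ of $Y_e$. The remaining slot is shared by column 1 and $X_e$. An empty slot takes the first suitable datum. If the occupant of the shared slot and the new datum are, in either order, a test $x$ and an element $(a,1)$ of block $e$, then the learner keeps $x$ if $x(\alpha)=a$, and keeps $(a,1)$ otherwise. All other data are dropped.

On the first number outside $V$, the learner moves its memory into a finite set $F$ held in its state. From this datum on, its memory holds the greatest element read so far from each column of $Y^*$. It adds all data to $F$ until the first tag arrives. Every language in the family other than $V$ contains a tag. The learner then proceeds as follows.

*Case 1: the first tag is $\mathrm{tag}_2(e,x)$.* The target has type 2. The learner adds to $F$ each member of $Y_e$ that it reads. It conjectures the type 2 language whose parameter $y$ is recorded in $F\cap Y_e$, using the default $y_1=x(\alpha)$ if $x\ne\#$ and column 1 is absent. The only member of $Y_e(y)$ that can have been lost in the first phase is $(y_1,1)$, and then $x(\alpha)=y_1$. So the learner converges correctly.

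*Case 2: the first tag is $\mathrm{tag}_3(e,y)$.* Use the sign $\pi_{y_1}$, and let
$$\rho(s)=\begin{cases}0,&\text{if }x_s(\alpha)\ne y_1;\\ \infty,&\text{otherwise.}\end{cases}$$
The learner adds to $F$ each member of $X_e$ that it reads. While $F\cap X_e=\emptyset$ it runs $\mathbf M_\rho$ on the incoming cells of $G_e$. Once $F\cap X_e\ne\emptyset$ it runs a fresh copy of $\mathbf M_0$ instead. It translates the conjectures $G$ and $A_s$ into the corresponding languages of type 3.

Suppose that the target is the type 3 language with node $s$. If $x_s$ enters $F$, then $\mathbf M_0$ succeeds by Lemma 6(a). If not, $x_s$ was dropped in the first phase. Then $x_s(\alpha)\ne y_1$, so $\rho(s)=0$ and $\mathbf M_\rho$ succeeds.

Suppose that the target is $R_{e,y}\cup G_e$. Then $\mathbf M_\rho$ receives an incomplete text for $G$. If it fails, Lemma 6(b) gives an alternating branch with $x_{s_n}(\alpha)\ne y_1$ for almost all $n$. The tests $x_{s_n}$ form a $y_1$-refutation. Each of them recurs infinitely often, so the inequality holds for all $n$. Thus $\alpha\in[\{x_{s_n}\mid n\in N\}]_{y_1}$, a set disjoint from $Q$. This is a contradiction.

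*Case 3: some $\mathrm{tag}_4(n)$ is read, at any time.* This overrides the other cases, and happens exactly when the target has type 4. From then on the state records just $n$ and the current memory. The memory converges to $Y^*(v)$, so the learner converges correctly.

This proves (a). For (c), give $X_e$ a slot of its own. Then no member of $X_e\cup Y_e$ is lost when the target has type 2 or 3 with parameter $e$. Case 1 needs no default. In Case 2, conjecture $R_{e,y}\cup G_e$ until $F$ meets $X_e$, and then run $\mathbf M_0$. No oracle is used. □ (Claim 13)

**Claim 14** *Part (b) holds.*

**Proof**: Let the $k$-memory learner $\mathbf M$ identify $\mathcal L_Q$. Let $\kappa$ be a locking sequence for $V$, leading to the state $q$. Choose $e$ with $\mathrm{content}(\kappa)\subseteq V_{<e}$. We work in block $e$ and omit its subscript.

Say that $y\in\{0,\dots,\ell-1\}^k$ *clears* a sequence $\eta$ if
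$$c_0\cdot\kappa\,\eta\,Y(y)=(q,Y(y)).$$
Let $\omega$ be over $G$ and let $x\in X\cup\{\#\}$. The configurations $c_0\cdot\kappa\,\omega\,x\,Y(y)$ all have state $q$. They are distinct, because appending a fixed text for $V_{<e}\cup G\cup\{\mathrm{tag}_2(e,x)\}$ yields texts for distinct languages of type 2. By Lemma 12, more than half of the $y$ clear $\omega x$.

Let $\omega_i$ list the first $i$ cells of $G$. Some set $E$, containing more than half of the $y$, is the set of those clearing $\omega_i\#$ for infinitely many $i$. For $y\in E$, put
$$J_y=\{x\in X\mid y\text{ clears the one-term sequence }x\}.$$
Two majorities intersect, so the sets $J_y$, $y\in E$, cover $X$.

For some $y\in E$ the set $[J_y]_{y_1}$ is finite. Otherwise we could choose pairwise distinct $\beta_y\in[J_y]_{y_1}$, and then a single test $x$ with $x(\beta_y)=y_1$ for all $y\in E$. This test would belong to no $J_y$.

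Fix such a $y$. The set $J_y$ is recursive in the transition function of $\mathbf M$. So $[J_y]_{y_1}$ is a finite $\Pi^0_1$ class relative to this function, and each of its members is recursive in the function. It remains to show that one of them is in $Q$.

Assume not. The set $J_y$ is nonempty, since $[J_y]_{y_1}$ is finite. A listing of $J_y$ with infinite repetition is then a $y_1$-refutation. Let $(m_0,m_1,\dots)$ be a corresponding path through $\Theta_{y_1}$, and put $f(t_1,\dots,t_n)=m_n$. Use the sign $\pi_{y_1}$. Every branch obeying $f$ alternates. Let $c=(q,Y(y))$ and $R=R_{e,y}$.

We check that $\mathbf M$ forgets on each node $s$ obeying $f$. Let $\sigma$ be over $R\cup A_s$. Since $x_s\in J_y$, we have $c=c_0\cdot\kappa\,x_s\,Y(y)$. Hence $\mathbf M$ converges from $c\cdot\sigma$ to $R\cup A_s\cup\{x_s\}$ on every text for $R\cup A_s$. Let $\tau$ be a locking sequence given by Lemma 3, and let $q'$ be the state it reaches. Choose $n$ such that all members of $Y^*$ occurring in $\sigma\tau$ lie in $Y^*_{<n}$.

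For any $\omega$ over $A_s$, consider the configurations
$$c\cdot\sigma\tau\omega\,Y^*(v)=c_0\cdot\kappa\,x_s\,Y(y)\,\sigma\tau\omega\,Y^*(v),\qquad v\in\{n,\dots,n+\ell-1\}^k.$$
They all have state $q'$. They are distinct, because appending a fixed text for $V\cup U\cup Y^*_{<n}\cup\{\mathrm{tag}_4(n)\}$ yields texts for distinct languages of type 4. By Lemma 12, for some $v$ the configuration is $(q',Y^*(v))$. As $\omega$ runs through the initial segments of an enumeration of $A_s$, one $v$ serves infinitely often. Then $d=(q',Y^*(v))$ satisfies Definition 7(a).

By Lemma 8 there are a finite $H\subseteq G$ and a text $T$ for $R\cup(G-H)$ on which $\mathbf M$ does not converge from $c$. Choose $i$ such that $\omega_i$ contains $H$ and $y$ clears $\omega_i\#$. Then $\kappa\,\omega_i\,\#\,Y(y)\,T$ is a text for $R\cup G\in\mathcal L_Q$ on which $\mathbf M$ does not converge, a contradiction. □ (Claim 14) ∎ (Theorem 9)

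# 5 Memory Limited Identification

Without stored examples there is no competition for slots, and identifiability has a characterization simpler than its definition. Angluin's condition can be read as a short game: a teacher names a language, the learner names a finite subset, and the teacher tries to name a smaller language containing that subset. We let this game continue, and allow the teacher to withhold data that may already have been forgotten.

**Definition 15** The game $\Gamma(\mathcal L)$ starts with $F_0=\emptyset$. In round $n\geq0$, Teacher chooses $K_n\in\mathcal L$ and a cofinite subset $B_n$ of $K_n$ such that
$$F_n\subseteq B_n,\qquad K_n-B_n\subseteq\bigcup_{j<n}B_j,\qquad K_n\ne K_{n-1}\ \text{ if }n>0.$$
Learner answers with a finite set $F_{n+1}$ such that $F_n\subseteq F_{n+1}\subseteq B_n$.

Teacher loses if he has no move. He wins at once if he plays $B_n\subseteq B_{n-1}$ with $n>0$. He wins an infinite play iff there are finite sets $H_n$ with $F_{n+1}\subseteq H_n\subseteq B_n$ and $\bigcup_nH_n\in\mathcal L$.

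We code Teacher's move by an index for $K_n$, the finite set $K_n-B_n$ and, if $n>0$, the least number on which $K_n$ and $K_{n-1}$ differ. Thus all moves are numbers, and their legality is decidable from $\mathcal L$.

**Theorem 16** *$\mathcal L\in\mathbf{ML}$ iff Learner has a winning strategy in $\Gamma(\mathcal L)$.*

**Proof**: Suppose that the $0$-memory learner $\mathbf M$ identifies $\mathcal L$. Learner maintains sequences $\sigma_0\subseteq\sigma_1\subseteq\cdots$, with $\sigma_0$ empty and $\mathrm{content}(\sigma_n)=F_n$. The state after $\sigma_{j+1}$ will have conjecture $K_j$, and will be unchanged by data from $B_j\cup\{\#\}$.

Let Teacher play $(K_n,B_n)$. Each of the finitely many members of $K_n-B_n$ lies in some $B_j$ with $j<n$, and can be inserted just after $\sigma_{j+1}$ without affecting the state reached. Hence $\mathbf M$ converges to $K_n$ from $c_0\cdot\sigma_n$ on every text for $B_n$. This rules out $B_n\subseteq B_{n-1}$, which would give $K_n=K_{n-1}$. Learner obtains $\sigma_{n+1}$ by appending a locking sequence over $B_n$.

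If the play is infinite and the $H_n$ are finite with $F_{n+1}\subseteq H_n\subseteq B_n$, insert each $H_n$ just after $\sigma_{n+1}$. The result is a text for $\bigcup_nH_n$ on which $\mathbf M$ does not converge. So this union is not in $\mathcal L$, and Learner wins.

Conversely, fix a winning strategy for Learner. We define a $0$-memory learner. Its state consists of a finite play following the strategy, a finite set $S$ of data, and a flag, *awake* or *asleep*. Initially the play and $S$ are empty and the learner is awake.

- Suppose that it is awake, with $n$ rounds played. It adds the current datum, unless this is $\#$, to $S$. It then checks whether Teacher has a legal move $(K_n,B_n)$ whose answer under the strategy satisfies $F_{n+1}\subseteq S\subseteq B_n$. If so, it appends the least such round to the play and falls asleep.
- Suppose that it is asleep after round $n$. It conjectures $K_n$, and ignores $\#$ and the members of $B_n$. It adds any other datum to $S$, and wakes up if that datum is outside $K_n$.

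Consider a text for $L\in\mathcal L$.

*Case 1: the learner falls asleep infinitely often.* Let $H_n$ consist of the value of $S$ when round $n$ is appended, together with the numbers ignored in the ensuing sleep. Then $H_n$ is finite, $F_{n+1}\subseteq H_n\subseteq B_n$ and $\bigcup_nH_n=L$. So Teacher wins, which is impossible.

*Case 2: it eventually stays awake, with $n$ rounds played.* Then $S$ increases to a set $B$ with $F_n\subseteq B\subseteq L$, and $L-B$ is a finite subset of $\bigcup_{j<n}B_j$. If $n>0$, the datum that last woke the learner shows that $L\ne K_{n-1}$. So $(L,B)$ is a legal move. Its answer is eventually contained in $S$, and the learner falls asleep, a contradiction.

*Case 3: it eventually stays asleep, after round $n$.* Its state converges, since $K_n-B_n$ is finite. Each member of $L-B_n$ either was ignored in an earlier sleep or lies in $K_n-B_n$. So $L-B_n$ is a finite subset of $\bigcup_{j<n}B_j$. Also $F_{n+1}\subseteq L\cap B_n$. If $L\ne K_n$, then $(L,L\cap B_n)$ is a legal move that wins at once. Hence $L=K_n$. ∎ (Theorem 16)

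We next show that no condition of lower complexity can replace this game.

**Theorem 17** *$\mathbf{ML}$ is $\Game\Sigma^0_2$-complete.*

**Proof**: We prove the two bounds separately.

**Claim 18** *$\mathbf{ML}\in\Game\Sigma^0_2$.*

**Proof**: We use the method of unfolding (see [8, Section 21]). Modify $\Gamma(\mathcal L)$ to a game $\Gamma'$ as follows. To win at once, Teacher must declare with his move that $B_n\subseteq B_{n-1}$. This ends the play, and he wins iff the declaration is true. He also attaches a bit to every move. He wins an infinite play iff his bits form a sequence $0^i\,1\,0^{h_0}\,1\,0^{h_1}\,1\cdots$ in which each $h_n$ codes a finite set $H_n$, with $F_{n+1}\subseteq H_n\subseteq B_n$ and $\bigcup_nH_n=L_i$.

The first player to make an illegal move loses. Teacher's winning condition is now $\Pi^0_2$ in the play and $\mathcal L$. After giving Learner a dummy first move, we see that the families for which Learner wins $\Gamma'$ form a $\Game\Sigma^0_2$ set.

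A winning strategy for Learner in $\Gamma(\mathcal L)$ also wins $\Gamma'$. Conversely, take a winning strategy in $\Gamma'$. In round $n$ of $\Gamma(\mathcal L)$, let Learner simulate it with all $2^{n+1}$ choices of bits, and play the union of its answers. This is a legal move. The sets $F_n$ in each simulation are contained in the real ones, so Teacher's moves stay legal in every simulation.

If Teacher won the real play at once, he could win a simulation by a declaration. If he won an infinite real play, the bits coding his witnesses $i,H_0,H_1,\dots$ would win a simulation. So Learner wins $\Gamma(\mathcal L)$. Now apply Theorem 16. □ (Claim 18)

**Claim 19** *$\mathbf{ML}$ is $\Game\Sigma^0_2$-hard.*

**Proof**: Let $P$ be a set of finite sequences of even length. In the game $\mathcal G(P)$, players I and II alternately choose numbers $u_1,v_1,u_2,v_2,\dots$. Player I wins iff only finitely many initial segments of the play lie in $P$. Every $\Sigma^0_2$ payoff takes this form, with $P$ uniformly recursive in the parameter. So it suffices to compute from $P$ a family that is in $\mathbf{ML}$ iff I wins $\mathcal G(P)$.

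Let each number $m$ code a finitely supported function $\mu_m$ from finite sequences to $N$, so that all such functions have codes. For a node $s=(m_0,\dots,t_n,m_n)$ and $j\le n$, a *$j$-play of $s$* is a sequence $(u_1,v_1,\dots,u_{n-j},v_{n-j})$ with
$$u_i\le t_{j+i},\qquad v_i=\mu_{m_{j+i}}(u_1,\dots,u_i).$$
There are finitely many of these. Intuitively, a new copy of $\mathcal G(P)$ starts at each level $j$. The $t$'s bound the moves of I, and the $m$'s give the replies of II.

The *score* of $s$ is the greatest $h\le n$ such that, for all $j\le h$, every $j$-play of $s$ has at least $h$ initial segments in $P$. Scores do not decrease along a branch. Let $\pi(s)$ be the parity of the number of $i<n$ for which $s_i$ and $s_{i+1}$ have different scores. A branch then alternates iff its scores are unbounded.

Take disjoint copies $G_e$ of $G$ and disjoint infinite sets $E_e$ of tags. Put $V=\bigcup_eG_e$ and $R_e=E_e\cup\bigcup_{i<e}G_i$. Let $\mathcal K_P$ consist of $V$ and all the languages $R_e\cup G_e$ and $R_e\cup(A_s)_e$.

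Suppose that I has a winning strategy, which we take to be defined on all sequences of even length. Let $\rho(s)$ be the greatest move it prescribes after any $j$-play of $s$, for any $j$. Consider a branch with $t_{n+1}>\rho(s_n)$ for all $n\ge j$. By induction, each $s_n$ with $n\ge j$ has a $j$-play following the strategy, and these plays extend one another. Their union has a finite number $h$ of initial segments in $P$. So the scores on the branch are at most $\max(j,h)$, and it does not alternate.

By Lemma 6, $\mathbf M_\rho$ therefore succeeds on all incomplete texts for $G$ and for the sets $A_s$. To identify $\mathcal K_P$, conjecture $V$ and ignore all data until a member of some $E_e$ arrives. Then run $\mathbf M_\rho$ on the cells of $G_e$, adding $R_e$ to its conjectures.

Suppose that I has no winning strategy. By Wolfe's theorem II has one, which we view as a function of the moves of I. Let $f(t_1,\dots,t_n)$ code a function agreeing with it on all sequences of length at most $n$ with entries at most $t_n$. On a branch obeying $f$, all $j$-plays follow this strategy. For fixed $j$ and $h$, those having fewer than $h$ initial segments in $P$ form a finitely branching tree with no infinite path. By König's lemma this tree is finite. So the scores are unbounded, and the branch alternates.

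Assume that a $0$-memory learner $\mathbf M$ identifies $\mathcal K_P$. Take a locking sequence $\kappa$ for $V$, and choose $e$ with $\mathrm{content}(\kappa)\subseteq R_e$. Let $c=c_0\cdot\kappa$ and $R=R_e$, and identify $G$ with $G_e$. Since the memory is always empty, Lemma 3 shows that $\mathbf M$ forgets on every node. Let $H$ and the text $T$ be given by Lemma 8. Reading $H$ after $\kappa$ leaves $c$ unchanged. Thus $\mathbf M$ does not converge on the text for $R_e\cup G_e$ made of $\kappa$, a listing of $H$, and $T$. This is a contradiction. □ (Claim 19) ∎ (Theorem 17)

The separation of memory limited from memory bounded identification in [5] thus extends to a separation in logical complexity.

**Corollary 20** *$\mathbf{ML}$ is $\Delta^1_2$, and for $k\ge1$ there is no Borel reduction of $\mathbf{MB}^k$ to $\mathbf{ML}$. There is a $\Delta^1_2$ set $Z$ such that every indexed family in $\mathbf{ML}$ has a $Z$-recursive $0$-memory learner.*

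**Proof**: The first two assertions follow from Theorem 17 and Corollary 10, since boldface $\boldsymbol\Delta^1_2$ is closed under Borel preimages. For the last, consider the set of $Z$ such that each indexed family either lies outside $\mathbf{ML}$ or has a $Z$-recursive $0$-memory learner. This set is $\Sigma^1_2$, and it is nonempty because there are only countably many indexed families. By the basis theorem for $\Sigma^1_2$ [13], it has a $\Delta^1_2$ member. ∎

The game also compares forgetting with the inaccurate texts considered in [5].

**Corollary 21** *Every family identifiable from noisy texts by a learner with unlimited memory is in $\mathbf{ML}$. Some indexed family outside $\mathbf{ML}$ is identifiable from incomplete texts by a recursive learner with unlimited memory.*

**Proof**: Let $L\ne L'$ belong to a family identifiable from noisy texts. If $L'-L$ were finite, a locking sequence for $L\cup L'$ followed by a text for $L'$ would be a noisy text for $L'$ on which the learner converges to $L$. So $L'-L$ is infinite, and Teacher cannot win at once. Let Learner put into $F_{n+1}$ a member of $B_n-L_i$ for each $i\le n$ with $L_i\ne K_n$. Then $\bigcup_nH_n=L_i$ would force $K_n=L_i$ for all $n\ge i$, which the rules forbid. So Learner wins.

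For the second assertion, take $\mathcal K_P$ with $P$ the set of all sequences of even length, so that II wins $\mathcal G(P)$. A learner with unlimited memory conjectures $V$ until it sees a member of some $E_e$. It then conjectures $R_e\cup G_e$ if it has seen a full row of $G_e$. Otherwise it conjectures $R_e\cup(A_s)_e$, for the longest node $s$, if any, such that it has seen $(r,0)_e$ and $(r,1)_e$ for some $r\in C_s$. By (A2) and (A3), this succeeds on incomplete texts. ∎

# 6 Conclusions

We have found the exact complexity of identifiability with $k$ stored examples, for every $k$. With none, Angluin's condition is replaced by an infinite game, and the resulting complexity is optimal. With one or more, identifiability is as complex as its definition allows. Moreover, taking a single slot of memory from a recursive learner can create a need for an oracle solving any prescribed $\Pi^1_1$ problem.

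Two variants are not settled here. Claim 14 uses the fact that the memory is a set, and we do not know whether Corollary 10 holds when $k\ge2$ examples are stored in an order that the learner controls. We also do not know the corresponding complexity for learners that ask feedback queries [4, 7] or that have only temporary memory [11].
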